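# Individually Rational Bowley Reinsurance in Peer-to-Peer Insurance: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-variance peer-to-peer insurance model of Boonen, Ng, Ng and Nguyen (2026), a reinsurer quotes one safety loading per member and a plan manager responds in closed form. The optimal loadings are explicit when the members' individual rationality constraints are dropped. We determine how much of this tractability survives when the constraints are imposed, for loadings that are nonnegative and induce ceded proportions in $[0,1]$. For a risk-neutral reinsurer and any fixed $\varepsilon>0$, an individually rational contract earning a fraction $\sqrt{2/3}-\varepsilon$ of the optimal profit can be found in polynomial time. Earning a fraction $\sqrt{2/3}+\varepsilon$ is NP-hard, even when all losses are positively correlated. The same threshold holds for a risk-averse reinsurer if her gain is measured from the zero-loading contract, and it is then NP-hard even to decide whether any such loading is acceptable to all agents. If the largest eigenvalue of the correlation matrix is bounded, every fixed fraction below one is attainable. Exact optimization is NP-hard even for members with identical risk aversion, with or without the restrictions on the loadings.

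**Keywords:** Peer-to-peer risk sharing, Optimal reinsurance, Bowley optimum, Individual rationality, Hardness of approximation.

**JEL Classification:** C63, C72, G22

## 1. Introduction

A peer-to-peer (P2P) insurance pool shares losses among its members and may cede part of them to a reinsurer. Boonen et al. (2026) model the pricing of this cover as a Bowley game. The reinsurer quotes safety loadings, and the plan manager then selects the risk sharing and cessions that are best for the pool as a whole. Because the manager minimizes a sum, her choice can leave an individual member worse off than outside the pool. A viable contract must therefore meet one individual rationality (IR) constraint per agent.

Boonen et al. (2026) solve the game without these constraints and give sufficient conditions under which the solution satisfies them (their Theorem 4.8). For other pools, their Remark 4.10 proposes adding the constraints to the reinsurer's problem, and states that the resulting problem is convex. This would extend the Bowley design to all pools at the cost of calling a numerical solver. We show that the problem is not convex, and we find exactly how well it can be approximated in polynomial time.

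### 1.1 Contributions

Call a loading vector *admissible* if it is nonnegative and the manager's closed-form response cedes between 0% and 100% of each loss. Suppose first that the reinsurer is risk neutral and maximizes her profit over admissible loadings that satisfy the IR constraints.

First, we give a polynomial-time pricing rule that earns any fixed fraction below $\sqrt{2/3}\approx0.816$ of the optimum (Theorem 3.2). It solves convex relaxations and then applies a common discount to all loadings. For weakly dependent losses, including uncorrelated ones, any fixed fraction below one is attainable (Corollary 3.3).

Second, we prove that $\sqrt{2/3}$ cannot be improved unless P = NP, even for positively correlated losses (Theorem 4.4). This bound applies to every closed-form or numerical rule that can be evaluated in polynomial time.

Third, both results hold for a risk-averse reinsurer whose gain is measured from the zero-loading contract. In that case it is also NP-hard to decide whether some admissible loading is acceptable to all agents. Hence, unless P = NP, sufficient conditions for the existence of such a loading cannot be sharpened into a characterization checkable in polynomial time.

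Finally, exact optimization is NP-hard whether or not admissibility is required, even for members with identical risk aversion (Proposition 4.2). Convexity already fails with two members (Section 5). These findings do not contradict the results that Boonen et al. (2026) state under their sufficient conditions.

### 1.2 Related Literature

The Bowley reinsurance game goes back to Chan and Gerber (1985), and the actuarially fair linear sharing rule to Feng et al. (2023). Boonen et al. (2026), the closest work to ours, combine the two. Fogarty et al. (2026) extend the sharing rule to networks, note that it need not benefit each member, and leave participation constraints for future work. In a different Stackelberg reinsurance model, Hu and Kong (2026) solve a possibly nonconcave pricing problem with polynomially many arithmetic operations when the number of premium classes is fixed. Tight inapproximability results are known for pricing against combinatorial buyers (Chalermsook et al., 2013). In our problem demand is linear and profit is concave, so the difficulty comes from participation. We know of no earlier hardness result or approximation algorithm for it.

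Several tools are borrowed. Our enumeration step uses the perceptron argument of Novikoff (1962), in the spirit of Barman's (2015) sparse approximation method for bilinear problems. Brakensiek and Guruswami (2019) study solutions of linear programs whose coordinates avoid prescribed intervals; see also Austrin et al. (2017) for a related hardness result. Lemma 4.3 is a statement of this type, proved by standard Label Cover decoding, and we claim no novelty for it. The new steps are the discount inequality of Lemma 3.1 and the construction of pools showing that its constant is optimal.

Section 2 sets up the model. Sections 3 and 4 present the pricing rule and the lower bounds. Section 5 gives a two-member example, and Section 6 concludes. The longer proofs appear in the Appendix.

## 2. Model Formulations

### 2.1 Basic setting and risk sharing

There are $n\ge2$ members. Their losses $X_1,\dots,X_n$ have mean vector $\mu>0$ and positive definite covariance matrix $\Sigma=(\sigma_{ij})$, with $\sigma_i^2:=\sigma_{ii}$. Member $i$ assigns disutility $\mathbb E Y+\frac{\gamma_i}2\operatorname{Var}Y$ to a payment $Y$, where $\gamma_i>0$. The reinsurer has the same criterion with coefficient $\gamma_R\ge0$.

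Given loadings $\eta$, Member $i$ pays $(1+\eta_i)p_i\mu_i$ to cede $p_iX_i$, and bears $\sum_jA_{ij}X_j$. The manager chooses the real matrix $A$ and the real vector $p$ to minimize the members' total disutility, subject to
$$p_j+\sum_iA_{ij}=1,\qquad \sum_jA_{ij}\mu_j=(1-p_i)\mu_i .$$
The second condition is actuarial fairness. Throughout, $q:=\mathbf 1-p$ is the retention vector, $D(\cdot)$ forms a diagonal matrix, and
$$T:=\sum_j\gamma_j^{-1},\quad k:=(\mu^\top\Sigma^{-1}\mu)^{-1},\quad C:=\Sigma-k\mu\mu^\top,\quad M:=\frac CT+kD(\gamma)D(\mu)^2 .$$

We recall the manager's response (Boonen et al., 2026, Proposition 4.4). The variable $Z:=k\mu^\top\Sigma^{-1}X$ has mean $1$ and variance $k$. The residuals $X_j-\mu_jZ$ have mean zero, are uncorrelated with $Z$, and have covariance matrix $C$. In particular, $C\succeq0$ and $M\succ0$.

Fairness forces Member $i$ to bear $q_i\mu_iZ$ plus a combination of residuals. The retained residual $\sum_jq_j(X_j-\mu_jZ)$ is optimally split in proportions $1/(T\gamma_i)$. The manager therefore minimizes $\frac12q^\top Mq+p^\top D(\mu)\eta$, which gives
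$$D(\mu)\eta=Mq. \tag{1}$$
Since (1) is a linear bijection, we identify a loading with the retention $q$ that it induces.

### 2.2 Individual rationality

The welfare gains over the status quo are
$$\omega_i(q)=\frac{\gamma_i}2\left(\sigma_i^2-k\mu_i^2q_i^2-\frac{q^\top Cq}{(T\gamma_i)^2}\right)-p_i(Mq)_i,\qquad \omega_R(q)=p^\top Mq-\frac{\gamma_R}2p^\top\Sigma p. \tag{2}$$
An agent's IR constraint requires her gain to be nonnegative.

**Definition 2.1.** A retention $q$ is *admissible* if it belongs to $\mathcal P:=\{q\in[0,1]^n:Mq\ge0\}$. It is *feasible* if, in addition, $\omega_i(q)\ge0$ for $i=1,\dots,n$.

Admissibility means that $\eta\ge0$ and $p\in[0,1]^n$. Both properties hold for the contracts in Theorem 4.8 of Boonen et al. (2026). The zero loading $q=0$ is always feasible. The reinsurer's problem is
$$G^*:=\max\{G(q):q\text{ feasible}\},\qquad G(q):=\omega_R(q)-\omega_R(0). \tag{3}$$
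The function $G$ is concave, and $G(0)=0$.

If $\gamma_R=0$, then $G$ is the expected profit, and the reinsurer's IR constraint holds throughout $\mathcal P$. If $\gamma_R>0$, adding her IR constraint either leaves the maximizers of (3) unchanged or makes the problem infeasible. In computational statements, all data are rational and encoded in binary.

## 3. Discounted Bowley Design

### 3.1 Discounts and individual rationality

Let $\alpha:=\sqrt{2/3}$, and define
$$\beta_i:=\frac{k\mu_i^2}{\sigma_i^2}\in(0,1],\qquad m_i(q):=\frac{q^\top Cq}{(T\gamma_i\sigma_i)^2},\qquad h_i(q):=\frac{(Cq)_i}{T\gamma_i\sigma_i^2}.$$
Here $\beta_i$ is the share of Member $i$'s variance that actuarial fairness prevents her from mutualizing. Since $C_{ii}=(1-\beta_i)\sigma_i^2$, the Cauchy–Schwarz inequality gives
$$h_i(q)^2\le(1-\beta_i)\,m_i(q). \tag{4}$$
By (2), her normalized gain is
$$F_i(q):=\frac{2\omega_i(q)}{\gamma_i\sigma_i^2}=f_i(p_i;q),\qquad f_i(x;q):=1-\beta_i-m_i(q)-2xh_i(q)+\beta_ix^2 .$$

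The function $f_i$ is convex in $x$. With $m_i$ and $h_i$ held fixed, a member may thus accept small and large cessions and reject those in between. The next lemma shows that the discount $\alpha$ removes such a gap.

**Lemma 3.1.** *Let $q\in\mathcal P$ and $\xi\ge0$.*

*(i) If $F_i(q)\ge-\xi$, then $F_i(tq)\ge(1-t)^2-\xi$ for all $t\in[0,1]$.*

*(ii) If $f_i(0;q)\ge-\xi$ and $f_i(1;q)\ge-\xi$, then $F_i(q)\ge-\xi-\beta_i/4$ and $F_i(\alpha q)\ge-\xi$.*

*Proof.* See Appendix A. ∎

### 3.2 Solution to the reinsurer's leader problem

The pricing rule enumerates approximate values of the $m_i$ and $h_i$ at an optimum. For each guess, it replaces each member's set of acceptable cessions by its convex hull, solves the resulting convex problem, and discounts the loadings.

**Theorem 3.2.** *For every fixed $\varepsilon>0$, there is a polynomial-time algorithm that, given any $(\mu,\Sigma,\gamma,\gamma_R)$, returns a feasible $q$ with $G(q)\ge(\sqrt{2/3}-\varepsilon)G^*$.*

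*Proof.* See Appendix B. ∎

The degree of the polynomial depends on $\varepsilon$. Under weak dependence, few members have a large $\beta_i$, and almost no discount is needed.

**Corollary 3.3.** *Fix $\varepsilon>0$ and $\Lambda\ge1$. For pools whose correlation matrix has largest eigenvalue at most $\Lambda$, a feasible $q$ with $G(q)\ge(1-\varepsilon)G^*$ can be computed in polynomial time.*

*Proof.* See Appendix C. ∎

## 4. Limits of the Bowley Design

### 4.1 A family of pools

Both lower bounds use the following construction.

**Lemma 4.1.** *Let $\tau_i,a_i>0$ with $\sum_i\tau_i=1$. Let $b_1,\dots,b_n$ be Euclidean vectors, of which one is zero and the others are linearly independent. Set*
$$\gamma_i=1/\tau_i,\qquad\mu_i=\tau_ia_i,\qquad\sigma_{ij}=\tau_i\tau_j\bigl(2a_ia_j+\langle b_i,b_j\rangle\bigr).$$
*Then $\Sigma\succ0$. With $y:=\sum_j\tau_jq_jb_j$, we have*
$$(Mq)_i/\tau_i=2a_i^2q_i+\langle b_i,y\rangle, \tag{5}$$
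$$2\omega_i(q)/\tau_i=|b_i|^2-|y|^2-2p_i\langle b_i,y\rangle+2a_i^2p_i^2. \tag{6}$$

*Proof.* The form $x^\top\Sigma x=2(\mu^\top x)^2+|\sum_i\tau_ix_ib_i|^2$ vanishes only at $x=0$. If $b_j=0$, column $j$ of $\Sigma$ is $2\mu_j\mu$, so $\mu^\top\Sigma^{-1}\mu=1/2$. Thus $k=2$, $T=1$ and $C_{ij}=\tau_i\tau_j\langle b_i,b_j\rangle$. Substitution into the definition of $M$ and into (2) gives (5) and (6). ∎

Multiplying $\mu$ by a positive constant changes neither $C$ nor $M$ nor the functions in (2). After such a rescaling, these pools can be realized by bounded nonnegative losses.

### 4.2 Exact pricing

Our first bound covers the problem of Remark 4.10 in Boonen et al. (2026), with or without admissibility.

**Proposition 4.2.** *Let $\gamma_R=0$ and $\gamma_1=\dots=\gamma_n$. It is NP-hard to decide whether some $q$ satisfies all IR constraints and earns the reinsurer at least a given profit. This holds whether $q$ ranges over $\mathcal P$, over $\mathbb R^n$, or over any set in between.*

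*Proof.* See Appendix D. ∎

### 4.3 The approximation threshold

We start from a gap problem for linear inequalities.

**Lemma 4.3.** *Fix $\lambda\in(0,1)$. Given a system $Bx\ge d$ with all entries of $B$ and $d$ in $\{0,\pm1\}$, it is NP-hard to distinguish the following cases.*

*(Yes) The system has a solution with all coordinates in $\{0,1\}$.*

*(No) Every $x\ge0$ with $Bx\ge d-\frac\lambda6\mathbf 1$ has a coordinate in every interval $(c,c+\lambda)\subseteq(0,1)$.*

*Proof.* See Appendix E. ∎

We represent each variable by a member with $\beta_i\approx2/3$, and each inequality by a member whose loading must be nonnegative. If the profit exceeds the fraction $\alpha$ of a target by a fixed margin, all members of the first kind reject a common interval of cessions.

**Theorem 4.4.** *Fix $\varepsilon>0$ and a rational $\gamma_R\ge0$, and consider pools with $\sigma_{ij}>0$ for all $i,j$.*

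*(i) Unless P = NP, no polynomial-time algorithm always returns a feasible $q$ with $G(q)\ge(\sqrt{2/3}+\varepsilon)G^*$.*

*(ii) If $\gamma_R>0$, it is NP-hard to decide whether some admissible $q$ satisfies the IR constraints of all members and of the reinsurer.*

*Proof.* See Appendix F. ∎

**Remark 4.5** (On the scope of the threshold). Part (ii) explains the normalization in (3): when $\gamma_R>0$, even the sign of the optimal $\omega_R$ is hard to determine. Unlike Proposition 4.2, Theorem 4.4 uses admissibility and unequal risk aversions. It does not depend on allowing boundary contracts. Indeed, $M\succ0$ and Gordan's theorem give some $q^\circ>0$ with $Mq^\circ>0$. If $q$ is feasible and $0<t<1$, then by Lemma 3.1(i), $tq$ plus a small positive multiple of $q^\circ$ is feasible with $\eta>0$ and $p\in(0,1)^n$. So $G^*$ is also the supremum over such contracts.

## 5. Numerical Illustration

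Take $\gamma_R=0$, $\gamma_1=\gamma_2=1$, and
$$\mu=\begin{pmatrix}10\\10\end{pmatrix},\qquad\Sigma=\begin{pmatrix}3&5\\5&11\end{pmatrix},\qquad\text{so that}\qquad k=\frac1{50},\qquad M=\frac12\begin{pmatrix}5&3\\3&13\end{pmatrix}.$$

| Loading $\eta$ | Retention $q$ | $\omega_1$ | $\omega_2$ | $\omega_R$ |
|---|---|---|---|---|
| $(1/10,\ 13/30)$ | $(0,\ 2/3)$ | $0$ | $28/9$ | $22/9$ |
| $(1/5,\ 2/5)$ | $(1/2,\ 1/2)$ | $-1/4$ | $11/4$ | $3$ |
| $(3/10,\ 11/30)$ | $(1,\ 1/3)$ | $0$ | $22/9$ | $22/9$ |

*Table 1: Welfare gains under three admissible loadings.*

All agents accept the first and third loadings. Their midpoint is the unconstrained Bowley loading, and Member 1 rejects it. The set of individually rational loadings is therefore not convex.

The example also displays the threshold. Here $\beta_1=2/3$, and with $t:=(q_1+3q_2)/2$,
$$\omega_1=\left(p_1-\frac t2\right)^2+\frac12\left(1-\frac32t^2\right).$$
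At $t=1$, Member 1 accepts only $p_1=0$ and $p_1=1$ among the cessions in $[0,1]$. As $t$ decreases, the rejected interval shrinks, and it disappears exactly at $t=\sqrt{2/3}$.

## 6. Conclusion

Imposing the members' IR constraints turns an explicitly solvable pricing problem into one whose approximation threshold over admissible loadings is $\sqrt{2/3}$, unless P = NP. The threshold reflects the risk that actuarial fairness keeps out of mutualization, and it rises to one under weak dependence. We have not determined the best ratio for identical risk aversions, for unrestricted loadings, or for a manager whose own problem includes the constraint $p\in[0,1]^n$.

## Appendix A. Proof of Lemma 3.1

Write $\beta,m,h$ for $\beta_i,m_i(q),h_i(q)$.

(i) Let $r:=(m+\beta q_i^2)^{1/2}$ and $u:=\beta q_i+h$. Then $1-F_i(q)=r^2+2p_iu$. Admissibility gives $p_i\ge0$ and $u=(Mq)_i/(\gamma_i\sigma_i^2)\ge0$. Hence $r\le\bar r:=\sqrt{1+\xi}$. By (4) and the Cauchy–Schwarz inequality,
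$$u\le\beta q_i+\sqrt{(1-\beta)m}\le r\le\bar r .$$
Since $1-tq_i=tp_i+(1-t)$, we obtain
$$1-F_i(tq)=t^2(r^2+2p_iu)+2t(1-t)u. \tag{7}$$
The right-hand side is at most
$$t^2\bar r^2+2t(1-t)\bar r=(t\bar r+1-t)^2-(1-t)^2\le1+\xi-(1-t)^2 .$$

(ii) Let $\phi(x):=m+2hx-\beta x^2$ and $\bar\phi:=1-\beta+\xi$. The hypothesis says that $\phi(0)\le\bar\phi$ and $\phi(1)\le\bar\phi$. For $x\in[0,1]$,
$$\phi(x)=(1-x)\phi(0)+x\phi(1)+\beta x(1-x)\le\bar\phi+\beta/4. \tag{8}$$
Taking $x=p_i$ proves the first claim.

For the second, direct substitution gives
$$F_i(\alpha q)=1-\beta-\tfrac23\phi(x),\qquad x:=1/\alpha-q_i\in[0,3/2].$$
It suffices to show that $\phi(x)\le\frac32\bar\phi$. There are three cases.

- If $\beta\ge2/3$, then (4) gives $\phi(x)\le m+h^2/\beta\le m/\beta\le\frac32\bar\phi$.
- If $\beta<2/3$ and $x\le1$, then $\beta/4\le(1-\beta)/2\le\bar\phi/2$, and (8) applies.
- If $1\le x\le3/2$, then $\phi(x)\le x\phi(1)\le\frac32\bar\phi$. ∎

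## Appendix B. Proof of Theorem 3.2

We use two standard facts about a nonempty rational polytope. A rational concave quadratic can be maximized over it exactly in polynomial time (Kozlov et al., 1980). For the minimum of two such functions, a rational point of the polytope with value within $\zeta$ of the maximum can be found in time polynomial in the input size and $\log(1/\zeta)$. The latter is the ellipsoid method applied in the affine hull of the polytope (Grötschel et al., 1988).

Fix a small $\delta>0$ with $1/\delta$ an integer, and call $\{0,\delta,\dots,1\}$ the grid. Let $q^*$ solve (3).

**Step 1: a lower bound on $G^*$.** Compute a maximizer $q^0$ of $G$ over $\mathcal P$, and let $G_0:=G(q^0)$. If $G_0=0$, return $q=0$. Otherwise, let $r_i,u_i$ be the quantities of Appendix A at $q^0$, and set $t_0:=1/(1+\max_i(r_i^2+2u_i))$. By (7), $1-F_i(tq^0)\le t(r_i^2+2u_i)$ for $t\in[0,1]$. Thus $t_0q^0$ is feasible, and concavity gives $G^*\ge t_0G_0$.

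**Step 2: enumeration.** Let $s:=\min_i\gamma_i\sigma_i$ and $\rho_i:=s^2/(\gamma_i\sigma_i)^2\le1$. Equip $\mathbb R^n$ with the semidefinite inner product $\langle x,x'\rangle:=x^\top Cx'/(Ts)^2$ and its seminorm $\|\cdot\|$. Let $v_i$ be $T\gamma_i\rho_i$ times the $i$th unit vector. Then
$$m_i(q)=\rho_i\|q\|^2,\qquad h_i(q)=\langle v_i,q\rangle,\qquad\|v_i\|^2=\rho_i(1-\beta_i)\le1 .$$
As in Appendix A, feasibility implies $m_i(q^*)\le1$ for every $i$. Hence $\|q^*\|\le1$.

Start from $z=0$. While some $i$ has $|\langle v_i,q^*-z\rangle|>\delta$, add $\pm\delta v_i$ to $z$, using the sign of this inner product. Each step reduces $\|q^*-z\|^2$ by more than $\delta^2$. Thus there are a sum $z$ of at most $\delta^{-2}$ vectors $\pm\delta v_i$ and a grid point $\nu$ such that
$$|h_i(q^*)-h_i(z)|\le\delta\ \text{ for all }i,\qquad\nu\le\|q^*\|^2\le\nu+\delta. \tag{9}$$

The algorithm runs Steps 3 and 4 for all such sums and grid points. There are at most $(2n+1)^{\delta^{-2}}(1+\delta^{-1})$ pairs. It discards runs that yield no feasible point and returns the best remaining output. It suffices to analyze a pair satisfying (9).

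**Step 3: relaxation.** Define
$$g_i(x):=1-\beta_i-\rho_i\nu-2x\bigl(h_i(z)-\delta\bigr)+\beta_ix^2 .$$
By (9), $g_i\ge f_i(\cdot\,;q^*)$ on $[0,1]$. The latter function is $4$-Lipschitz there, since $|h_i(q^*)|\le1$, and it is nonnegative at $p_i^*$. Therefore
$$g_i(x)\ge-4\delta\quad\text{for all }x\in[0,1]\text{ with }|x-p_i^*|\le\delta. \tag{10}$$

Let $I_i$ be the convex hull of the grid points at which $g_i\ge-4\delta$. By (9) and (10), $q^*$ belongs to the rational polytope
$$\mathcal Q:=\{q\in\mathcal P:\ p_i\in I_i\text{ and }h_i(q)\le h_i(z)+\delta\text{ for all }i\}.$$
Compute $\bar q\in\mathcal Q$ that maximizes
$$H(q):=G(q)-\frac{G_0}\delta\bigl(\|q\|^2-\nu-\delta\bigr)_+$$
to within $\delta t_0G_0$. Since $H(q^*)=G^*\ge t_0G_0$, we have
$$G(\bar q)\ge H(\bar q)\ge(1-\delta)G^*\ge0 .$$
The penalty at $\bar q$ is thus at most $G(\bar q)\le G_0$, so $\|\bar q\|^2\le\nu+2\delta$. Together with $h_i(\bar q)\le h_i(z)+\delta$, this gives
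$$f_i(x;\bar q)\ge g_i(x)-6\delta\quad\text{for }x\in[0,1]. \tag{11}$$

**Step 4: discounting.** If $g_i(\bar p_i)\ge-4\delta$, then (11) gives $F_i(\bar q)\ge-10\delta$. Otherwise, the interval $\{x:g_i(x)<-4\delta\}$ contains $\bar p_i\in I_i$ and neither endpoint of $I_i$. It then contains neither $0$ nor $1$. By (11), every member therefore satisfies
$$F_i(\bar q)\ge-10\delta\qquad\text{or}\qquad\min\{f_i(0;\bar q),f_i(1;\bar q)\}\ge-10\delta. \tag{12}$$

In either case, Lemma 3.1 gives $F_i(\alpha\bar q)\ge-10\delta$. Applying Lemma 3.1(i) to $\alpha\bar q\in\mathcal P$ shows that $t\bar q$ is feasible whenever $0\le t\le\alpha(1-\sqrt{10\delta})$. Output $t\bar q$ for a fixed rational $t$ in this range within $\delta$ of its upper end. By concavity, $G(t\bar q)\ge t(1-\delta)G^*$. This is at least $(\alpha-\varepsilon)G^*$ when $\delta$ is small enough in terms of $\varepsilon$. ∎

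## Appendix C. Proof of Corollary 3.3

Let $\Omega$ be the correlation matrix and $w_i:=\mu_i/\sigma_i$. Then $k^{-1}=w^\top\Omega^{-1}w\ge|w|^2/\Lambda$, so $\sum_i\beta_i=k|w|^2\le\Lambda$. Hence at most $\Lambda/\delta$ members have $\beta_i>\delta$.

For each of these members, also enumerate a grid cell $[x,x+\delta]$ containing $p_i^*$, and use it as $I_i$ in Appendix B. This multiplies the number of runs by at most $\delta^{-\Lambda/\delta}$. By (10) and (11), these members have $F_i(\bar q)\ge-10\delta$.

For all other members, (12) and Lemma 3.1(ii) give $F_i(\bar q)\ge-10\delta-\delta/4$. By Lemma 3.1(i), $t\bar q$ is feasible for $0\le t\le1-\sqrt{11\delta}$. We conclude as in Appendix B. ∎

## Appendix D. Proof of Proposition 4.2

Let $W$ be the adjacency matrix of a simple graph on $\ell$ vertices, and let $w$ be an integer with $|w|\le\ell^2$. Deciding whether some $s\in\{\pm1\}^\ell$ has $s^\top Ws\le w$ is the NP-complete Max-Cut problem (Garey et al., 1976). By adding isolated vertices, we may assume that $\ell$ is large.

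Set $\kappa:=\ell^{-4}$, $n:=\ell^J$ and $\tau:=1/n$. The notation $\tilde O$ hides a constant and a power of $\ell$, neither of which depends on $J$. We fix the integer $J$ so large that every term $\tilde O(\tau)$ below is $o(\kappa)$ as $\ell\to\infty$.

**The pool.** Apply Lemma 4.1 with all $\tau_j=\tau$. Fix a unit vector $e_0$. For $i\le\ell$, take $a_i=\ell^{-2}$ and vectors $b_i$ with $\langle b_i,e_0\rangle=\kappa$ and Gram matrix
$$\Gamma:=(1+3\kappa/8)I-W/(2\ell).$$
Since $\Gamma-\kappa^2\mathbf 1\mathbf 1^\top\succ0$, such vectors exist, and $e_0,b_1,\dots,b_\ell$ are linearly independent.

For $j>\ell$, take $a_j=n^2$. Let $b_{\ell+1}=2ne_0$ and $b_{\ell+2}=0$. Let the remaining $b_j$ have length $\tau^2$ and lie in new, mutually orthogonal directions. All model data are rational.

**An expansion of the profit.** Write $\Delta:=q-\frac12\mathbf 1$. Then $\omega_R=\frac14\mathbf 1^\top M\mathbf 1-L$, where
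$$L:=\Delta^\top M\Delta=2\tau\kappa\sum_{i\le\ell}\Delta_i^2+2n^3\sum_{j>\ell}\Delta_j^2+\Bigl|\tau\sum_j\Delta_jb_j\Bigr|^2. \tag{13}$$
Call $q\in\mathbb R^n$ *moderate* if $|\Delta_i|\le\ell^2$ for $i\le\ell$ and $\sum_{j>\ell}\Delta_j^2\le\tau^4$. By (13), every $q$ with $L\le\tau$ is moderate.

Let $S:=\sum_{i\le\ell}b_i$, $U:=\sum_{i\le\ell}\Delta_ib_i$ and $z:=y-e_0$. For moderate $q$,
$$z=\tau(S/2+U)+O(\tau^2),\qquad\tau\sum_j\Delta_jb_j=\tau U+O(\tau^2).$$
For $i\le\ell$, equation (6) becomes
$$\frac{2\omega_i}\tau=2\kappa\Bigl(\Delta_i^2-\frac1{16}\Bigr)-2\langle e_0,z\rangle-|z|^2-2p_i\langle b_i,z\rangle=2\kappa\Bigl(\Delta_i^2-\frac1{16}\Bigr)+\tilde O(\tau). \tag{14}$$

Sum the first equality over $i\le\ell$, use $\sum_{i\le\ell}p_ib_i=S/2-U$, and substitute into (13). With $L_0:=\tau\kappa\ell/8+\tau^2|S|^2/2$, this yields
$$L=L_0+2\sum_{i\le\ell}\omega_i+2n^3\sum_{j>\ell}\Delta_j^2+\tau^2\Bigl(2\ell\kappa\sum_{i\le\ell}q_i-|U|^2\Bigr)+\tilde O(\tau^3). \tag{15}$$

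Suppose also that $\omega_i=\tilde O(\tau^2)$ for all $i\le\ell$. By (14), $\Delta_i=s_i/4+\tilde O(\tau)$, where $s_i$ is the sign of $\Delta_i$. Then $|U|^2=s^\top\Gamma s/16+\tilde O(\tau)$ and $2\ell\kappa\sum_{i\le\ell}q_i=O(\ell^{-2})$. With $L_1:=L_0-\tau^2\ell(1+3\kappa/8)/16$, equation (15) becomes
$$L=L_1+2\sum_{i\le\ell}\omega_i+2n^3\sum_{j>\ell}\Delta_j^2+\frac{\tau^2}{32\ell}\bigl(s^\top Ws+o(1)\bigr). \tag{16}$$
We set the profit target to $\frac14\mathbf 1^\top M\mathbf 1-\bar L$, where $\bar L:=L_1+\tau^2(w+\frac12)/(32\ell)$.

**From a contract to a cut.** Let $q\in\mathbb R^n$ satisfy the IR constraints and $L\le\bar L$. Since $\bar L\le\tau$, the vector $q$ is moderate. As $\bar L=L_0+\tilde O(\tau^2)$ and every $\omega_i\ge0$, equation (15) forces $\omega_i=\tilde O(\tau^2)$ for $i\le\ell$. Then (16) gives $s^\top Ws\le w+\frac12+o(1)$. By integrality, $s^\top Ws\le w$.

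**From a cut to a contract.** Let $s^\top Ws\le w$. Set $\Delta_j=0$ for $j>\ell$, and consider the box $s_i\Delta_i\in[1/8,3/8]$, $i\le\ell$. By (14), $\omega_i<0$ on the face $s_i\Delta_i=1/8$, and $\omega_i>0$ on the opposite face. The Poincaré–Miranda theorem gives a point of the box with $\omega_1=\dots=\omega_\ell=0$. By (16), $L\le\bar L$ at this point.

There $q\in(0,1)^n$ and $|y|\le2$. For $i\le\ell$, expression (5) equals $2\kappa q_i+\kappa+\tilde O(\tau)>0$. For $j>\ell$, both (5) and (6) are at least $n^4/2-O(n)>0$. So $q$ is feasible, and $\omega_R=p^\top Mq>0$. ∎

## Appendix E. Proof of Lemma 4.3

A Label Cover instance consists of a bipartite graph with sides $U,V$ and a map $\pi_{uv}:\{1,\dots,K\}\to\{1,\dots,K\}$ for each edge. A labeling $l$ satisfies the edge $uv$ if $\pi_{uv}(l(u))=l(v)$. By the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998), for every $\theta>0$ there is a $K$ for which it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies less than a fraction $\theta$ of them. Take $\theta=\lambda/3$.

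Introduce a variable $x_{w,l}$ for each vertex $w$ and label $l$, and a variable $s_{u,l}$ for each $u\in U$ and label $l$. Impose
$$\sum_lx_{w,l}=1,\qquad s_{u,l}=\sum_{l'\le l}x_{u,l'},\qquad x_{v,\pi_{uv}(l)}\ge x_{u,l},$$
for all vertices, labels and edges, writing each equation as two inequalities. A labeling that satisfies all edges gives a $0/1$ solution.

Conversely, suppose that a nonnegative vector satisfies the system within $\zeta:=\lambda/6$ and has no coordinate in some $(c,c+\lambda)\subseteq(0,1)$. For $u\in U$, the partial sums of $(x_{u,l})_l$ start at $0$, end at or above $1-\zeta$, and avoid $(c+\zeta,c+\lambda-\zeta)$. Hence some label $l(u)$ has $x_{u,l(u)}\ge\lambda-2\zeta$.

For each edge $uv$, the label $\pi_{uv}(l(u))$ then belongs to the list $\{l:x_{v,l}\ge\lambda/2\}$. This list has at most $2(1+\zeta)/\lambda\le3/\lambda$ elements. Choosing $l(v)$ uniformly from it satisfies each edge with probability at least $\lambda/3$. So some labeling satisfies at least a fraction $\theta$ of the edges, which excludes the second case. ∎

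## Appendix F. Proof of Theorem 4.4

Fix $\lambda\in(0,1/10]$ with $4\lambda^2<\varepsilon$, and take a system $Bx\ge d$ from Lemma 4.3. Let $N$ be the largest of its number of rows, its number of columns, and a sufficiently large integer depending on $\lambda$ and $\varepsilon$. All constants in $O(\cdot)$ are absolute.

**The pool.** Let $e_0$, $e_*$, the $e_i$ (one per variable) and the $e_j'$ (one per row) be orthonormal. Apply Lemma 4.1 to the following members.

| Member | $\tau$ | $a$ | $b$ |
|---|---|---|---|
| Large member $\mathrm L$ | $1/2$ | $1$ | $Ne_0$ |
| Variable $i$ | $N^{-2}$ | $1$ | $e_0+N^{-3}e_i$ |
| Row $j$ | $N^{-9}$ | $N^{-3}$ | $\sum_iB_{ji}e_i-N^{-5}d_je_0+Ne_*+e_j'$ |
| Anchor $\mathrm A$ | remaining weight | $1$ | $0$ |

The anchor's weight is positive, and the nonzero vectors are linearly independent. Each row vector satisfies $N\le|b_j|\le2N$.

All covariances are positive. For a row member $j$, the quantity $2aa'+\langle b,b'\rangle$ equals $2N^{-3}+N^{-3}B_{ji}-N^{-5}d_j$ against variable $i$, and $2N^{-3}-N^{-4}d_j$ against $\mathrm L$. Against another row, it is at least $N^2-N-1$. The remaining cases are immediate.

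Let $\vartheta:=0$ if the prescribed $\gamma_R$ is zero, and $\vartheta:=9/10$ otherwise. Give the reinsurer risk aversion $4\vartheta/N$. Multiplying all agents' risk aversions by one positive constant multiplies $M$ and all gains in (2) by that constant. We can therefore reach the prescribed $\gamma_R$ without affecting the argument.

**The objective.** For $q\in[0,1]^n$, set $t:=\frac N2q_{\mathrm L}+N^{-2}\sum_iq_i$. Here and below, $i$ ranges over variables and $j$ over rows. Then
$$y=te_0+N^{-5}\sum_iq_ie_i+y',\qquad y':=N^{-9}\sum_jq_jb_j,\qquad|y'|\le2N^{-7}. \tag{17}$$
In particular, $|y-te_0|=O(N^{-4})$. If $q$ is feasible, (6) for the anchor gives $|y|^2\le2$, so $0\le t\le2$.

Let $\bar b$ be the $\tau$-weighted sum of all the vectors $b$, so that $\bar b=\frac N2e_0+O(N^{-1})$. For feasible $q$, Lemma 4.1 gives
$$p^\top Mq=\langle\bar b-y,y\rangle+O(1)=\frac N2t+O(1),\qquad p^\top\Sigma p=|\bar b-y|^2+O(1)=\frac{N^2}4+O(N).$$
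Consequently,
$$\omega_R(q)=\frac N2(t-\vartheta)+O(1),\qquad G(q)=\frac N2t+O(1). \tag{18}$$

**The Yes case.** Let $x$ be a $0/1$ solution. Set $q_i=x_i$, $q_j=q_{\mathrm A}=0$, and $q_{\mathrm L}=\frac2N(1-N^{-2}\sum_ix_i)$. Then $q\in[0,1]^n$, $t=1$, $y'=0$ and $|y|^2\le1+N^{-9}$.

For row $j$, expression (5) equals $N^{-5}((Bx)_j-d_j)\ge0$. For every other member, both terms of (5) are nonnegative. Hence $q\in\mathcal P$.

For variable $i$, we have $\langle b_i,y\rangle=1+N^{-8}q_i$, $p_iq_i=0$ and $p_i^2=p_i$. So (6) equals $1+N^{-6}-|y|^2>0$. For the anchor, (6) equals $2-|y|^2>0$. For $\mathrm L$ and the rows, $|b|\ge N$, so (6) is at least $|b|^2-2-2\sqrt2\,|b|>0$. Thus $q$ is feasible with $t=1$.

**The No case.** We claim that every feasible $q$ has $t<\alpha+4\lambda^2$. Suppose otherwise. By (5) and (17), nonnegativity of the loading of row $j$ gives
$$0\le2N^{-6}+N^{-5}\Bigl(\sum_iB_{ji}q_i-d_jt\Bigr)+4N^{-6}.$$
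Hence the nonnegative vector $x_i:=q_i/t$ satisfies
$$Bx\ge d-\frac6{Nt}\mathbf 1\ge d-\frac\lambda6\mathbf 1 .$$

By (6), the IR constraint of variable $i$ gives
$$0\le1-t^2-2p_it+2p_i^2+O(N^{-4})=2\Bigl(p_i-\frac t2\Bigr)^2-\Bigl(\frac32t^2-1\Bigr)+O(N^{-4}).$$
Since $\frac32t^2-1\ge12\alpha\lambda^2>9\lambda^2$, we obtain $|p_i-t/2|\ge2\lambda$ for large $N$.

Let $c:=1/t-1/2$, which lies in $[0,3/4]$ because $\alpha\le t\le2$. As $p_i-t/2=t(c-x_i)$, every $i$ has $|x_i-c|\ge\lambda$. So $x$ has no coordinate in $(c,c+\lambda)\subseteq(0,1)$. This contradicts the No case of Lemma 4.3 and proves the claim.

**Conclusion.** By (18), $G^*\ge N/2-O(1)$ in the Yes case, and $G^*\le(\alpha+4\lambda^2)N/2+O(1)$ in the No case. Since $4\lambda^2<\varepsilon$ and $N$ is large, an algorithm as in (i) would distinguish the two cases. This proves (i).

If $\gamma_R>0$, then $\alpha+4\lambda^2<\vartheta<1$. By (18), the feasible point of the Yes case has $\omega_R>0$, whereas every feasible point in the No case has $\omega_R<0$. This proves (ii). ∎
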